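# Subexponential random search for constrained Markov decision processes with perturbed rewards and a common fixed discount factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multi-policy improvement method of Chang (2015) returns a feasible policy that is no worse than any policy in a given feasible set, but it may make no progress. We give a method that keeps this guarantee and reaches the exact optimum in subexponential time on randomly perturbed problems. Suppose that reward and cost have the same fixed discount factor, the rewards are independent with densities at most $\varphi$ on $[0,1]$, and every initial-state probability is at least inverse polynomial. For arbitrary transitions, costs and budget, an optimal feasible stationary non-randomized policy is found, with any prescribed constant probability, in time $\exp(O(\sqrt{\varphi M}\log^2M))$ times a polynomial. Here $M$ is the number of state–action pairs. Under the randomized exponential time hypothesis, the exponent is optimal up to logarithmic factors, and no such bound holds for unequal discount factors.

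*Keywords:* Markov decision processes; Random search; Policy improvement; Smoothed analysis

## 1. Introduction

Let a finite constrained Markov decision process (CMDP) be specified by a state set $X$, action sets $A(x)$, transition probabilities $P^a_{xy}$, rewards $R(x,a)\in[0,1]$, real costs $D(x,a)$, an initial distribution $\delta$, and a budget $\kappa_\delta$. For $\pi$ in the set $\Pi$ of stationary non-randomized policies, put

$$V^\pi_\delta=E^\pi_\delta\sum_{t\ge0}\gamma^tR(X_t,\pi(X_t)),\qquad J^\pi_\delta=E^\pi_\delta\sum_{t\ge0}\beta^tD(X_t,\pi(X_t)),$$

where $\beta,\gamma\in(0,1)$. We write $V^\pi(x)$ and $J^\pi(x)$ when the initial state is $x$. The feasible set $\Pi_f=\{\pi:J^\pi_\delta\le\kappa_\delta\}$ is assumed nonempty, and we seek a policy attaining $V^*=\max_{\pi\in\Pi_f}V^\pi_\delta$. Throughout,

$$n=|X|,\qquad M=\sum_x|A(x)|,\qquad h=\frac1{1-\gamma},\qquad \delta_{\min}=\min_x\delta(x).$$

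The problem is NP-hard (Feinberg, 2000). It can be solved by mixed-integer programming (Dolgov & Durfee, 2005) or by the exact search of Chang (2014), whose iteration bound is $|\Pi|$. Chang (2015, Theorem 1) constructed from any nonempty $\Lambda\subseteq\Pi_f$ a feasible policy $\psi_0$ with $V^{\psi_0}_\delta\ge\max_{\pi\in\Lambda}V^\pi_\delta$, and built a convergent random search on it. That search can need $|\Pi|$ samples on average even when the rewards are random (Section 3). The later methods of Chang (2023), for statewise constraints, have local convergence guarantees. The approximation schemes of Khonji (2023) and McMahan (2024, 2025) produce time-dependent or history-dependent policies, so they do not solve the problem over $\Pi$.

We use smoothed analysis (Spielman & Teng, 2004) in the form of Beier and Vöcking (2004, 2006). Call the rewards *$\varphi$-smooth* if the $R(x,a)$ are independent and each has a density bounded by $\varphi$ on $[0,1]$. The densities and all other data are arbitrary, but are fixed before the rewards are drawn. For example, each reward may be uniform on an interval of length $1/\varphi$ chosen by an adversary.

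In this model Beier and Vöcking solved the knapsack problem in expected polynomial time. Dey, Dubey, and Molinaro (2021) obtained a polynomial bound for random binary programs with a fixed number of constraints. These results concern criteria that are linear in binary decisions. In a CMDP, an action also changes the weights of the other decisions.

For fixed $\beta=\gamma$, $\varphi$-smooth rewards and $\delta_{\min}\ge M^{-O(1)}$, our method reaches an optimal feasible policy after $\exp(O(\sqrt{\varphi M}\log^2M))$ trials, with any prescribed constant probability. Each trial takes expected polynomial time. With two actions per state and constant $\varphi$, this replaces $2^n$ by $2^{O(\sqrt n\log^2n)}$. The bound remains subexponential in $M$ for noise as small as $M^{-0.99}$. For arbitrary $\delta$, we obtain error $\varepsilon$ with an exponent proportional to $\log(n/\varepsilon)$. We know of no earlier subexponential smoothed bound for the exact problem. Section 4 gives the conditional lower bounds.

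Several ingredients adapt known ideas. The center used below is a sign-vector version of the Steiner point, whose movement was charged to mean width by Bubeck, Klartag, Lee, Li, and Sellke (2020). Lemma 2 is related to the stability argument of Kalai and Vempala (2005). Lemma 3 releases constraints in the manner of Beck and Fiala (1981).

All data other than $R$ are rational, and $L$ denotes their encoding length, including that of the parameters. An algorithm reads as many leading bits of the rewards as it needs. Comparisons between policies or actions involve at most exponentially many linear forms in $R$, with coefficients of polynomial length. By the density bound, polynomially many bits decide all of them except with probability $2^{-L}$. This exception affects only running times.

## 2. Multi-policy improvement

We first recall $\psi_0$. For $\pi\in\Lambda$, let $\pi^+(x)$ maximize $R(x,a)+\gamma\sum_yP^a_{xy}V^\pi(y)$ over the actions satisfying

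$$D(x,a)+\beta\sum_yP^a_{xy}J^\pi(y)\le J^\pi(x)+(1-\beta)(\kappa_\delta-J^\pi_\delta).\tag{1}$$

Then $\psi_0$ is a policy of largest value among the $\pi^+$.

For the rest of this section let $\beta=\gamma$. The *occupation measure* $z$ of a randomized stationary policy assigns to each pair $e=(x,a)$ its expected discounted number of uses, written $z_e$ or $z(x,a)$. Put $z(x)=\sum_az(x,a)$. The occupation measures are exactly the nonnegative solutions of

$$z(y)=\delta(y)+\gamma\sum_{x,a}z(x,a)P^a_{xy},\qquad y\in X\tag{2}$$

(Altman, 1999). Each has total mass $h$, value $R\cdot z$ and cost $D\cdot z$. Let $Z$ be the polytope of those with $D\cdot z\le\kappa_\delta$.

If $z$ uses only the action $\pi(x)$ at every state outside a set $Y$, then

$$|R\cdot z-V^\pi_\delta|\le h\sum_{x\in Y}z(x).\tag{3}$$

Indeed, by (2) the difference equals $\sum_{x,a}z(x,a)[R(x,a)+\gamma\sum_yP^a_{xy}V^\pi(y)-V^\pi(x)]$. The bracket lies in $[-h,h]$ and vanishes for $a=\pi(x)$.

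Fix an integer $m\ge1$ and $p\in(0,1)$. Choose a rational $s$ with

$$\tfrac12\sqrt{p/(\varphi M)}\le s\le\sqrt{p/(\varphi M)}.$$

Let $\xi$ be a vector of independent uniform signs. For a nonempty polytope $Q\subseteq Z$ and a set $U$ of pairs, define

$$H_Q(\xi)=\max_{z\in Q}\Big(R\cdot z+s\sum_{e\in U}\xi_ez_e\Big),\qquad F(Q)=E_\xi H_Q(\xi),$$

and define the *center* of $Q$ by $c_e(Q)=E_\xi[\xi_eH_Q(\xi)]/s$ for $e\in U$. Equivalently, $c_e(Q)$ is the mean of

$$\frac{H_Q(\xi^{e,+})-H_Q(\xi^{e,-})}{2s},\tag{4}$$

where $\xi^{e,\pm}$ is $\xi$ with coordinate $e$ set to $\pm1$.

The following procedure uses the center to predict the optimal occupation measure, and guesses corrections to that prediction.

**Trial.** Maintain a set $S$ of states with assigned actions $\sigma(x)$, starting from $S=\emptyset$. For $i=1,\dots,m$, as long as $S\ne X$, perform the following stage.

1. Put $\theta=\theta_i=h2^{1-i}$. Let $U$ be the set of pairs at states outside $S$. Let $Q$ consist of the $z\in Z$ that use only $\sigma(x)$ at each $x\in S$ and satisfy $z(x)\le\theta$ at each $x\notin S$.
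2. If $Q$ is empty, abandon the trial. Otherwise, for each $e\in U$, average (4) over $\lceil512\ln(4M)\rceil$ independent sign vectors, with the rewards truncated to accuracy $s\theta/(64h)$. Round the average to the nearest multiple $\hat c_e$ of $\theta/32$.
3. Toss a fair coin to choose one of two moves.
   - *Cut.* Choose $e\in U$ and a sign uniformly. Add the constraint $\pm(z_e-\hat c_e)\ge\theta/8$ to $Q$, and return to step 2.
   - *Assign.* For each $x\notin S$ having an action $a$ with $\hat c_{(x,a)}>\theta/4$, add $x$ to $S$ and let $\sigma(x)$ be such an action. End the stage.

Finally, output a policy of minimum cost among those that agree with $\sigma$ on $S$.

Each stage makes at most two moves on average, and $H_Q$ is the value of a linear program. A trial therefore takes expected time polynomial in $L$ and $m$.

Given $\Lambda$, run $t$ independent trials. Let $\psi$ be a feasible policy of largest value among $\psi_0$ and their outputs.

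**Theorem 1.** *Let $\beta=\gamma$ and $\emptyset\ne\Lambda\subseteq\Pi_f$. Then $\psi$ is feasible and*

$$V^\psi_\delta\ge V^{\psi_0}_\delta\ge\max_{\pi\in\Lambda}V^\pi_\delta.$$

*Suppose also that the rewards are $\varphi$-smooth. There is a constant $C_1$, depending only on $\gamma$, such that the following holds with*

$$q=(8M)^{-C_1m\sqrt{\varphi M/p}}.\tag{5}$$

*For all rewards outside an event of probability at most $p$, with probability at least $1-(1-q)^t$ over the trials:*

*(a) $V^\psi_\delta\ge V^*-nh^22^{-m}$;*

*(b) $\psi$ is optimal, provided that $h2^{-m}<\delta_{\min}$.*

The proof uses $F$ as a potential. Lemma 1 shows that a cut decreases it. Lemmas 2 and 3 show that it starts each stage close to $V^*$.

**Lemma 1.** *Let $\emptyset\neq Q'\subseteq Q$ be polytopes and let $e\in U$. Then $F(Q)\ge\max_{z\in Q}R\cdot z$. The quotient (4), and hence $c_e(Q)$, lies between $\min_Qz_e$ and $\max_Qz_e$. Moreover,*

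$$s\,|c_e(Q)-c_e(Q')|\le F(Q)-F(Q').$$

**Proof.** The first claim holds because the signs have mean zero. If $z^\pm$ attains $H_Q(\xi^{e,\pm})$, then the numerator of (4) lies between $2sz^-_e$ and $2sz^+_e$. Finally, $H_Q-H_{Q'}\ge0$, so $|E[\xi_e(H_Q-H_{Q'})]|\le E[H_Q-H_{Q'}]$. ∎

**Lemma 2.** *Let $K\subset[0,\infty)^M$ be nonempty, compact and independent of $R$, and let $\theta>0$. Put*

$$\Gamma=E_\xi\max_{z\in K}\Big(R\cdot z+s\sum_e\xi_e\min(z_e,\theta)\Big)-\max_{z\in K}R\cdot z.$$

*Then $\Gamma\ge0$. For $\varphi$-smooth rewards, $E_R\Gamma\le\frac32M\varphi s^2\theta$.*

**Proof.** Nonnegativity follows from Jensen's inequality. Add the $M$ perturbation terms one at a time. It suffices to show that each raises the expected maximum by at most $\frac32\varphi s^2\theta$.

Consider the term for $e$, and condition on the other rewards and the earlier signs. For a fixed continuous function $f$, the maximum has the form

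$$G(r,w)=\max_{z\in K}\big(f(z)+rz_e+w\min(z_e,\theta)\big).$$

Here $r=R_e$, and adding the term changes $w$ from $0$ to $s\xi_e$. For each real $r$, let $u_\pm(r)$ be the value of $\min(z_e,\theta)$ at a chosen maximizer for $(r,\pm s)$. Then

$$\tfrac12\big(G(r,s)+G(r,-s)\big)-G(r,0)\le\tfrac s2\big(u_+(r)-u_-(r)\big).\tag{6}$$

Suppose a strictly increasing function of $z_e$ is added to an objective. Then $z_e$ at any new maximizer is at least $z_e$ at any old one, as is seen by adding the two optimality inequalities. Hence $u_-$ is nondecreasing. Since $3sz_e-2s\min(z_e,\theta)$ is strictly increasing, we also have $u_+(r)\le u_-(r+3s)$.

The right side of (6) is thus at most $\frac s2(u_-(r+3s)-u_-(r))$. This function is nonnegative. Its integral over the real line is at most $\frac32s^2\theta$, because $u_-$ is monotone with values in $[0,\theta]$. The density bound on $R_e$ finishes the proof. ∎

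Call a state *mixed* for $z$ if $z$ uses more than one action there. The next bound does not depend on the number of mixed states or on the size of the costs.

**Lemma 3.** *There is a constant $C$, depending only on $\gamma$, with the following property. If an occupation measure $z$ satisfies $z(x)\le\theta$ at every mixed state, then some $\pi\in\Pi$ has*

$$J^\pi_\delta\le D\cdot z,\qquad V^\pi_\delta\ge R\cdot z-C\theta.$$

**Proof.** We may assume that $\delta$ is strictly positive. For the general case, fix a policy generating $z$ that is non-randomized at states of mass zero. Approximate $\delta$ by positive distributions, and pass to a subsequence on which the resulting $\pi$ is constant. With $\delta$ positive, $z$ determines its policy.

*Pivots.* For $T\subseteq X$, let $r(T)$ be the number of pairs in use at states of $T$, minus $|T|$. Hold the policy fixed outside $T$. The variables in (2) are then the $z_e$ in use at $T$ and the $z(x)$ outside $T$. There are $n+r(T)$ of them, all positive, and $n$ equations.

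Given fewer than $r(T)$ linear functionals, we can therefore move along a line on which (2) holds and these functionals are constant, until a variable vanishes. Since $z(x)\ge\delta(x)>0$, that variable is a pair at $T$. Call this a *pivot*. Every pivot below preserves $R\cdot z$ and $D\cdot z$.

*Step 1: small supports.* Let $Y$ be the current set of mixed states. While $r(X)>|Y|+2$, pivot with $T=X$, also preserving $z(y)$ for all $y\in Y$, and update $Y$. At the end $r(X)\le|Y|+2$, so each state uses at most four actions. From now on $Y$ is fixed, and at this point $z(y)\le\theta$ on $Y$.

*Step 2: weakly interacting classes.* Let $\bar P_{xy}$ be the sum of $P^a_{xy}$ over the actions in use at $x$. Choose $\ell\ge1$ with $h\gamma^\ell\le1/(32h)$. The matrix $W=\sum_{j=1}^\ell\bar P^j$ has row sums less than $\omega=2\cdot4^\ell$. We partition $Y$ into $b=\lceil64h\omega\rceil$ classes so that

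$$\sum_{y\in T\setminus\{x\}}W_{xy}\le\frac1{32h}\qquad\text{for each class $T$ and each }x\in T.\tag{7}$$

The argument is known from matrix paving and is attributed to K. Ball (see Bourgain & Tzafriri, 1989). Assume $|Y|\ge2$. Restrict $W$ to $Y\times Y$ and set its diagonal to zero. Increase the other entries until they are positive and all row sums equal $\omega$. The resulting matrix $W'$ has a positive left eigenvector $u$ with eigenvalue $\omega$.

Choose the partition, with empty classes allowed, that minimizes the sum of $u_xW'_{xy}$ over pairs in a common class. Moving $x$ out of its class $T$ cannot decrease this sum, so

$$\sum_{y\in T}(u_xW'_{xy}+u_yW'_{yx})\le\frac{2\omega u_x}{b}.$$

This gives (7).

Consider any policy confined to the actions in use, started with such an action at $x\in T$. Its expected discounted number of later visits to $T\setminus\{x\}$ is at most $1/(16h)$. The first $\ell$ steps are covered by (7), and the remaining steps contribute at most $h\gamma^\ell$.

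*Step 3: rounding one class.* Suppose $z(y)\le\tau$ on $Y$, and let $T$ be a class. We show that pivots on $T$ can reduce $r(T)$ to at most $4$, ending with masses at most $17h^2\tau$ on $Y$.

Initially declare all states of $Y$ *held*. At a given moment, let $T'$ be the set of mixed states in $T$, and let $E'$ be the set of pairs in use at $T'$. Note that $|E'|\le2r(T)$.

For $e\in E'$, let $N(e,y)$ be the expected discounted number of visits to $y$ after using $e$, up to and including the next visit to $T'$. Let $g(y)$ be the corresponding number starting from $\delta$, time zero included, up to and including the first visit to $T'$. These quantities depend only on the policy outside $T'$, which does not change again while $T$ is processed. Classify each visit to $y$ by the last earlier visit to $T'$, if any. This gives

$$z'(y)=g(y)+\sum_{e\in E'}z'_eN(e,y),\tag{8}$$

where $z'$ is the current measure or any later one arising in this step.

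Let $w(y)$ be the sum of $N(e,y)$ over the pairs $e\in E'$ whose state is not $y$. Permanently release a held state $y$ if

$$y\in T\text{ and }w(y)\le\frac1{2h},\qquad\text{or}\qquad y\notin T\text{ and }w(y)\le8h.$$

By Step 2, $\sum_{y\in T}w(y)\le|E'|/(16h)$. Also $\sum_yw(y)\le h|E'|$. Thus at most $|E'|/8+|E'|/8\le r(T)/2$ states remain held. If $r(T)\ge5$, then $r(T)/2+2<r(T)$, so we can pivot while also preserving the masses of the held states. Recompute the quantities above and repeat until $r(T)\le4$.

Let $z'$ be the final measure, and put $B=\max_{x\in T}z'(x)$. A state that is still held has mass at most $\tau$. For a released state $y$, use (8) as it stood at the time of release, when $g(y)\le\tau$.

If $y\in T$, the pairs at $y$ itself contribute at most $\gamma z'(y)$. Indeed, such pairs occur only when $y\in T'$, and then $N(e,y)\le\gamma$. Hence

$$z'(y)\le h\big(\tau+Bw(y)\big)\le h\tau+B/2.$$

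It follows that $B\le2h\tau$. If $y\notin T$, then $z'(y)\le\tau+8hB\le17h^2\tau$, as required.

*Step 4: conclusion.* Process the $b$ classes in turn. At most $4b$ mixed states remain, each of mass at most $(17h^2)^b\theta$. The value and the cost have not changed. Let $\pi\in\Pi$ minimize cost in the MDP restricted to the actions still in use. Then $J^\pi_\delta\le D\cdot z$, and (3) gives the claim with $C=4bh(17h^2)^b$. ∎

**Proof of Theorem 1.** The first assertion follows from the definition of $\psi$ and Chang (2015, Theorem 1).

Let $K_i$ be the set of $z\in Z$ with $z(x)\le\theta_i$ at every mixed state. It is a nonempty finite union of polytopes and does not depend on $R$. By Lemma 3,

$$\max_{z\in K_i}R\cdot z\le V^*+C\theta_i.\tag{9}$$

Let $\Gamma_i$ be the quantity of Lemma 2 for $K_i$ and $\theta_i$. By Markov's inequality, with probability at least $1-p$,

$$\sum_{i=1}^m\frac{\Gamma_i}{s\theta_i}\le\frac{3mM\varphi s}{2p}.\tag{10}$$

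Fix rewards satisfying (10), an optimal policy $\pi^*$, and its occupation measure $z^*$.

Call an execution of steps 2 and 3 *good* if both of the following hold.

- The estimates satisfy $|\hat c_e-c_e(Q)|\le\theta/16$ for all $e\in U$.
- The move is Assign if $|z^*_e-\hat c_e|<\theta/8$ for all $e\in U$. Otherwise it is a cut that $z^*$ satisfies.

By Lemma 1, the quotients (4) lie in $[0,\theta]$. Hoeffding's inequality shows that all sampling errors are at most $\theta/32$ with probability at least $1/2$. Truncation and rounding each add an error of at most $\theta/64$. A suitable move is then chosen with probability at least $1/(4M)$. So, given the past, an execution is good with probability at least $1/(8M)$.

Suppose all executions are good. We claim that each stage begins with

$$\sigma=\pi^*\text{ on }S,\qquad z^*(x)\le\theta\text{ for }x\notin S.\tag{11}$$

This is true for $\theta=h$. It implies that $z^*\in Q$ throughout the stage. When the stage ends, each newly assigned pair has $z^*(x,a)>\theta/8>0$, so $a=\pi^*(x)$. Each unassigned state has $z^*(x)=z^*(x,\pi^*(x))<3\theta/8$. Thus (11) holds again with $\theta/2$.

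We next count the cuts. At the start of stage $i$ we have $Q\subseteq K_i$, and $z_e=\min(z_e,\theta_i)$ for $z\in Q$ and $e\in U$. Enlarging $Q$ to $K_i$ cannot decrease the expected maximum. By Jensen's inequality, neither can adding the perturbation terms for $e\notin U$. Hence (9) gives

$$F(Q)\le V^*+C\theta_i+\Gamma_i.$$

This bound holds simultaneously for all $S$ and $\sigma$, so their dependence on $R$ is harmless.

Throughout the stage $F(Q)\ge R\cdot z^*=V^*$. After a good cut on $e$, Lemma 1 places the new center at distance at least $\theta_i/8$ from $\hat c_e$ in that coordinate. The old center was within $\theta_i/16$ of $\hat c_e$. By Lemma 1 again, $F$ decreases by at least $s\theta_i/16$. Using (10), the total number of executions is therefore at most

$$m+16\sum_{i=1}^m\Big(\frac Cs+\frac{\Gamma_i}{s\theta_i}\Big)\le(32C+25)\,m\sqrt{\varphi M/p}.$$

With $C_1=32C+25$, a trial consists only of good executions with probability at least $q$.

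At the end of such a trial, $\sigma$ agrees with $\pi^*$, and $z^*(x)\le h2^{-m}$ outside $S$. The output costs no more than $\pi^*$, so it is feasible. By (3), its value is at least $V^*-nh^22^{-m}$. If $h2^{-m}<\delta_{\min}$, then $S=X$ because $z^*(x)\ge\delta(x)$, and the output is $\pi^*$. Independence of the trials completes the proof. ∎

## 3. Random search

Fix $N\ge1$, a distribution $d$ that is positive on $\Pi$, and a feasible policy $\pi_0$, for example one of minimum cost. At iteration $k\ge1$, draw $N$ independent policies from $d$. Let $\Lambda_k$ consist of the feasible ones together with $\pi_{k-1}$. Let $\pi_k$ be the policy $\psi$ obtained from $\Lambda_k$ with $N$ fresh trials.

**Theorem 2.** *Let $\beta=\gamma$. The policies $\pi_k$ are feasible, their values are nondecreasing, and with probability one they are eventually optimal.*

*Suppose also that the rewards are $\varphi$-smooth and $\delta_{\min}>0$, and take $m=\lfloor\log_2(h/\delta_{\min})\rfloor+1$. Then, with probability at least $1-p$ over the rewards,*

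$$\Pr(\pi_k\text{ is not optimal}\mid R)\le e^{-Nkq}\qquad\text{for all }k\ge1,$$

*where $q$ is given by (5). For fixed $\gamma$ and $p$, and $\delta_{\min}\ge M^{-O(1)}$, we have $1/q=\exp(O(\sqrt{\varphi M}\log^2M))$.*

**Proof.** Feasibility and monotonicity follow from Theorem 1. An optimal policy is almost surely drawn from $d$ at some iteration. For rewards satisfying (10), each of the $Nk$ independent trials returns an optimal policy with probability at least $q$. The last assertion follows from $m=O(\log M)$. ∎

The original search does not have this rate. Take $n$ absorbing states, with $n$ even, $\delta$ uniform, $\beta=\gamma$ and $\kappa_\delta=h/2$. At each state, action $0$ has cost $0$ and a reward uniform on $[0,\frac12]$. Action $1$ has cost $1$ and a reward uniform on $[\frac12,1]$. Thus $M=2n$ and $\varphi=2$.

The last term of (1) is at most $1/2$, so (1) never permits a change from action $0$ to action $1$. The reverse change lowers the reward. Hence, almost surely, $\pi^+=\pi$ for every feasible $\pi$, and the optimum is unique. From a non-optimal start with uniform $d$, the search of Chang (2015) needs $2^n$ samples on average. Theorem 2 gives $2^{O(\sqrt n\log^2n)}$ trials, and does so for all transitions and costs of this size.

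## 4. Lower bounds

The randomized exponential time hypothesis states that, for some $c>0$, no bounded-error algorithm decides 3-SAT on $v$ variables in time $O(2^{cv})$. It rules out time $2^{o(g)}$ for formulas with $g$ clauses, and time $2^{o(v)}$ for Independent Set on $v$ vertices (Impagliazzo, Paturi, & Zane, 2001).

**Theorem 3.** *Assume this hypothesis and fix $\beta$ and $\gamma$. Consider algorithms that, for $\varphi$-smooth rewards, return an optimal feasible policy with probability at least $3/4$ over the rewards and their own coins.*

*(a) If $\beta=\gamma$, none runs in time $2^{o(\sqrt{\varphi M})}L^{O(1)}$. This holds even for uniform $\delta$ and any fixed $\varphi\ge2$.*

*(b) If $\beta\ne\gamma$, there is a constant $\varphi$ for which none runs in time $2^{M^{1-c}}L^{O(1)}$, for any $c>0$. This holds even when $\delta_{\min}=\Omega(1/M)$.*

**Proof.** (a) Let a graph on $v$ vertices and a target size $j\ge1$ be given, and let $2\le\varphi\le v$. The states are the vertices and an absorbing sink. The sink has one action, of cost zero and with reward uniform on $[0,1]$. Thus $n=v+1$. Let $\delta$ be uniform and $\kappa_\delta=j/n$. Each vertex has $B=\lceil160v/\varphi\rceil$ actions of each of two types.

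- An *off* action has cost $0$ and reward uniform on $[0,1/\varphi]$. It leads to the sink.
- An *on* action has cost $1$ and reward uniform on $[1-1/\varphi,1]$. It leads to each neighbor with probability $1/(32n^2h)$, and otherwise to the sink.

Let $I$ be the set of vertices that a policy $\pi$ turns on. Then $J^\pi_\delta\ge|I|/n$, with equality exactly when $I$ is independent. So feasibility requires $|I|\le j$, and a policy with $|I|=j$ is feasible exactly when $I$ is independent.

Each vertex has mass at least $1/n$, and by (2) the total excess over the vertices is at most $1/(32n)$. The sink carries the rest of the total mass $h$. Up to an additive constant independent of $\pi$, the number $nV^\pi_\delta$ is therefore within $1/32$ of the sum of $R(x,\pi(x))$ over the vertices.

In each of the $2v$ groups of actions, the best reward falls short of the top of its interval by $1/(\varphi(B+1))$ on average. With probability at least $0.95$, these shortfalls total at most $1/4$. In that event, an independent set of size $j$ gives a reward sum of at least $j+(v-j)/\varphi-1/4$. Every policy with $|I|<j$ has reward sum at most $j+(v-j)/\varphi-1/2$.

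An optimal policy then exhibits an independent set of size $j$ whenever one exists. The reduction can generate the reward bits on demand. Since $\varphi M=O(v^2)$, part (a) follows.

(b) We reach variable states at two different times, a device used by Bahmani, Paul, Schewe, Tasdighi Kalat, and Trivedi (2026) to prove NP-hardness with two discount factors. We also use the following result of Dinur (2007). A 3-CNF formula with $g$ clauses can be mapped in polynomial time to one with $g(\log g)^{O(1)}$ clauses, preserving satisfiability. If the original is unsatisfiable, every assignment violates at least a fixed fraction $\alpha>0$ of the new clauses.

Choose a rational $\lambda$ strictly between $\gamma/\beta$ and $(\gamma/\beta)^2$. Then $\gamma^t-\lambda\beta^t$ is positive for one $t=t_+\in\{1,2\}$ and negative for the other, $t=t_-$. Let $c_0>0$ be the smaller of the two absolute values.

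Create a state for each clause and each variable, a delay state leading to each variable, and a sink. Delay states and the sink have zero reward and cost. At a variable, action $a\in\{0,1\}$ has reward and cost $a$ and leads to the sink. A clause has one action per literal:

- a positive literal reaches its variable in $t_+$ steps, with immediate reward $1-\gamma^{t_+}$ and cost $1-\beta^{t_+}$;
- a negative literal reaches its variable in $t_-$ steps, with immediate reward and cost $1$.

From a clause, choosing a true literal gives $V=J=1$. Choosing a false literal gives $V-\lambda J\le1-\lambda-c_0$.

Call these rewards $R_0$, and let $\delta_0$ be uniform on the clauses. For a small constant $\eta>0$, draw each reward as $(1-\eta)R_0$ plus an independent uniform variable on $[0,\eta]$. Let $\delta$ mix $\delta_0$ with the uniform distribution on $X$, the latter having weight $\eta$. Put $\kappa_\delta=1+2\eta$. These changes alter values by at most $2h\eta$ and costs by at most $2\eta$. Any policy that sets all variables to $0$ is feasible.

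If the formula is satisfiable, then $V^*\ge1-2h\eta$. If it is not, then $V^*\le1-c_0\alpha+4\lambda\eta+2h\eta$. For small $\eta$, these ranges are separated by a constant. Since $\varphi=1/\eta$ and $M=g(\log g)^{O(1)}$, part (b) follows. ∎

## 5. Concluding remarks

For a common fixed discount factor and inverse-polynomial initial probabilities, Theorems 2 and 3 determine the smoothed exponent of the exact problem up to logarithmic factors, subject to the stated hypothesis.

The result is asymptotic. Our bound on $C$ is $\exp(\exp(O(h\log2h)))$, although the trials themselves do not use this constant. Unlike the original search, the method solves linear programs at every iteration. Finally, for fixed $\varphi$ the instances in Theorem 3(a) have many actions per state. We leave open whether the exponent can be lowered for bounded action sets.
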